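# Range of validity of the limiting spectral density of the generalized diluted Wishart ensemble with Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method gives the spectral density of generalized diluted Wishart matrices $F=\frac1{2d}(XY^T+YX^T)$ in the limit of infinite size $N$. We determine how far into its tail this density describes a matrix of finite size. We take a Poissonian bipartite graph of fixed dilution $d$ and rectangularity $\alpha=P/N$, with jointly Gaussian weights of correlation $c\in(-1,1]$, and let $N$ and $\lambda$ tend to infinity together. We prove that the mean fraction of eigenvalues above $\lambda$ is asymptotic to the limiting mass above $\lambda$ if and only if $\lambda=o(N^{3/2})$. We obtain the crossover function and the tail of the limiting law with its prefactor. Both change form on the line $\alpha^2(1+c)=2$. We also prove a corrected formula that is asymptotically exact for $\lambda=O(N^3)$. In that range it gives the probability of upper large deviations of the largest eigenvalue up to a factor $1+o(1)$.

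## I. Introduction

Wishart matrices [1] are the basic null model for sample covariances, and the Marčenko–Pastur law [2] describes their spectrum in high dimension. Bouchaud and Potters [3] extended this law to the symmetrized cross-correlation of two data matrices. Pérez Castillo [4] introduced the diluted version
$$F=\frac1{2d}\left(XY^T+YX^T\right),$$
in which the $N\times P$ matrices $X$ and $Y$ are carried by the same sparse bipartite graph. He obtained its limiting density by the cavity method and observed that it has no hard edges. Extreme eigenvalues and large deviations were left for future work.

The cavity method [5,6] replaces a random graph by its local tree. Tails of the resulting densities have been studied by the replica method [7] and by single-defect approximations [8–10], which attribute a large eigenvalue to one exceptional node. For unweighted graphs this picture is rigorous [11–13]. For weighted graphs it can fail early. Ganguly and Nam [14] found the exponent of the polynomially small upper tail of the largest eigenvalue of a Gaussian-weighted Erdős–Rényi graph. Beyond a constant multiple of the typical value, the deviation is caused by a clique, which no tree calculation sees. Other weight laws are treated in [15], and denser matrices in [16,17]. These large deviation results are accurate on the logarithmic scale. For diluted Wishart matrices, the typical top eigenpair has been studied with replicas [18].

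Our goal is to find exactly how far the density of [4] remains correct at finite $N$, for Gaussian weights. Let $I_N(\lambda)$ be the mean fraction of eigenvalues above $\lambda$, and let $I(\lambda)$ be the limiting mass above $\lambda$. We prove that, as $N,\lambda\to\infty$ at any relative speed,
$$\frac{I_N(\lambda)}{I(\lambda)}=\exp\left(-\theta\,\frac{\lambda^{2/3}}{N}\right)+o(1)$$
with an explicit $\theta>0$. On the line $\alpha^2(1+c)=2$, the right side is a mixture of two such exponentials.

The tree calculation is therefore correct, including its prefactor, down to probabilities $e^{-o(N^{3/2})}$, and no further. At such probabilities the graph cannot be assumed to be tree-like, since inserting any given subgraph with $M$ links costs only $e^{-O(M\log N)}$. The main work is to rule out all these competing structures. We do so with a self-improving inequality for eigenvalue counts, started from a moment comparison of Brailovskaya and van Handel [19].

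In Sect. II we define the ensemble and derive a finite-size formula for $I_N$. In Sect. III we compare it with the limiting density and apply it to the largest eigenvalue. Sect. IV contains the conclusions.

## II. Definitions and main theoretical derivations

Fix $d,\alpha>0$ and $c\in(-1,1]$, and put $P=\lfloor\alpha N\rfloor$ and $p=d/N$. The graph has two types of nodes: $N$ *sites* (rows) and $P$ *factors* (columns). Each site–factor pair is linked independently with probability $p$. The limiting mean degrees are $\alpha d$ for sites and $d$ for factors. This agrees with the self-consistency equations of [4], whose text writes the ratio as $N/P$.

Each link carries an independent centred Gaussian pair $(x,y)$ with unit variances and correlation $c$. All other entries of $X$ and $Y$ vanish. Write $x,y=\sqrt{1+c}\,u\pm\sqrt{1-c}\,v$, where $u$ and $v$ are independent centred Gaussians of variance $1/2$. Then
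$$F=\frac{1+c}{d}H,\qquad H=UU^T-bVV^T,\qquad b=\frac{1-c}{1+c}.$$
From now on every Gaussian variable is centred and has variance $1/2$. We use the abbreviations
$$t=\frac{d\lambda}{1+c},\qquad m=t^{1/3},\qquad L=t^{2/5},\qquad \sigma=(1+b)^{-1/2}=\sqrt{\frac{1+c}2}.$$

Let $\mathcal N_A(s)$ be the number of eigenvalues of a symmetric matrix $A$ that exceed $s$. Thus $I_N(\lambda)=\mathbb E\mathcal N_H(t)/N$. The mean spectral measure of $F$ has a weak limit $\rho$, and $I(\lambda)=\rho((\lambda,\infty))$. Existence of the limit is standard. Deleting the nodes with a large degree or a large weight changes $F$ by a small expected rank per site, and the remainder has bounded norm and convergent moments.

The neighbourhood of a node $o$ is $\partial o$. Its *strength* $D_o$ is the sum of $u^2$ over its links, and $o$ is a *hub* if $D_o\ge t-3L$. The matrix $U^{(o)}$ is $U$ with the row or column of $o$ set to zero.

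For a set $R$ of nodes, $U_R$ is $U$ with all rows and columns outside $R$ set to zero. Put $\mathcal M_R(s)=\mathcal N_{U_RU_R^T}(s)$ for $s\ge0$, and $\mathcal M_R(-1)=N+P$. By interlacing, adding a node to $R$ increases $\mathcal M_R(s)$ by $0$ or $1$.

Constants $C$ depend only on $d,\alpha,c$ and may change from line to line. Both $N$ and $t$ are large, with no relation assumed between them. Steps 1–3 show that large eigenvalues without hubs are negligible. Steps 4–5 compute the contribution of the hubs.

**Step 1: patterns of bounded degree.** Let $A$ have $n$ rows and independent Gaussian entries on a fixed pattern, with at most $k$ entries in each row and column. Let $Z$ be a full $k\times k$ Gaussian matrix. The extremum principle [19, Theorem 1.7 and Corollary 1.8] states that
$$n^{-1}\mathbb E\operatorname{Tr}(AA^T)^j\le k^{-1}\mathbb E\operatorname{Tr}(ZZ^T)^j\qquad\text{for all }j\in\mathbb N.$$
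Hence $\mathbb E\operatorname{Tr}e^{(1-\epsilon)AA^T}\le n\,\mathbb Ee^{(1-\epsilon)\|Z\|^2}$ for $0<\epsilon\le1/2$.

Take an $\epsilon/8$-net of the unit sphere with at most $(24/\epsilon)^k$ points. Then $\|Z\|\le(1-\epsilon/4)^{-1}\max\langle a,Za'\rangle$, the maximum being over pairs of net points. We have $(1-\epsilon)(1-\epsilon/4)^{-2}\le1-\epsilon/2$, and $\mathbb Ee^{(1-\epsilon/2)g^2}=(2/\epsilon)^{1/2}$ for a Gaussian $g$. Therefore
$$\mathbb E\mathcal N_{AA^T}(s)\le n\,(24/\epsilon)^{3k}e^{-(1-\epsilon)s}.\tag{1}$$

**Step 2: adding one node.** Fix $0<\delta\le1$, and set $\epsilon=\delta/m^2$ and $z=1-\epsilon$. In this step and the next, $t$ is large depending on $\delta$, but $C$ does not depend on $\delta$.

Let $S\ge0$ be a deterministic $n\times n$ matrix, with $n\in\{N,P\}$. For an index set $J$, let $u_J$ have independent Gaussian entries on $J$ and zeros elsewhere. For integers $1\le s\le t$ and $0\le\ell<s$, define
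$$\Xi_s(S,u)=\int_s^{s+1}\big[\mathcal N_{S+uu^T}(r)-\mathcal N_S(r)\big]dr,\qquad
\kappa_\ell=C\min\left\{\epsilon^{-1/2},\ \sqrt{\frac t\ell}+\epsilon^{-1/2}\frac{\operatorname{Tr}S}{N\ell}\right\},$$
where $\kappa_0=C\epsilon^{-1/2}$. We show that, for every $j\ge1$,
$$\sum_{|J|=j}p^j\,\mathbb E\,\Xi_s(S,u_J)\le\frac{t^3}{N}\sum_{\ell=0}^{s-1}e^{-z(s-\ell)}\,\mathcal N_S(\ell-1)\,\frac{\kappa_\ell^{\,j-1}}{(j-1)!}.\tag{2}$$

Let $\Pi_\ell$ be the spectral projection of $S$ on $(\ell,\infty)$, and put $\pi_\ell(J)=\sum_{i\in J}(\Pi_\ell)_{ii}$. For $u=u_J$ we have $|\Pi_\ell u|^2\le\pi_\ell(J)|u|^2$. Let $\ell=\ell(J)$ be the least integer $\ell\ge0$ with $\pi_\ell(J)\le t^{-2}$, or $s-1$ if that is smaller. In both cases $\pi_{\ell-1}(J)>t^{-2}$. Put $G=(s-\min(S,\ell))^{-1}$, so that $G\ge1/t$.

The integrand of $\Xi_s$ is $0$ or $1$. Compare the signs of $\det(r-S)$ and $\det(r-S-uu^T)$. For almost every $r$, the integrand is $1$ exactly when $\langle u,(r-S)^{-1}u\rangle>1$. Split this quadratic form according to the eigenvalues of $S$.

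- Eigenvalues at most $\ell$ contribute at most $\langle u,Gu\rangle$.
- Eigenvalues in $(\ell,s-1]$ contribute at most $t^{-2}|u|^2\le t^{-1}\langle u,Gu\rangle$.
- Eigenvalues above $s-1$ contribute more than $1/t$ only on a set of $r$ of measure at most $t|u|^2\pi_{s-1}(J)$.

The last item is Boole's identity [20]: for $w_i\ge0$ and $a>0$, the set where $\sum_iw_i/(r-r_i)>a$ has measure $\sum_iw_i/a$. Consequently
$$\Xi_s(S,u)\le t|u|^2\pi_{s-1}(J)+\mathbf 1\{\langle u,Gu\rangle>1-2/t\}.\tag{3}$$

Set $B=1-z(s-\ell)G$ and $\beta_i=(B^{-1/2})_{ii}$, and let $B_J$ be the principal submatrix on $J$. By the exponential Markov inequality, the event in (3) has probability at most
$$e^{2-z(s-\ell)}(\det B_J)^{-1/2}\le e^{2-z(s-\ell)}\prod_{i\in J}\beta_i .$$
The second bound uses Jensen's inequality twice: $\log\det B_J\ge\sum_{i\in J}(\log B)_{ii}$ and $e^{-(\log B)_{ii}/2}\le\beta_i$.

All eigenvalues of $B$ are at least $\epsilon$. For $\ell\ge1$, those corresponding to eigenvalues of $S$ at most $\ell/2$ are at least $\ell/(2t)$, and there are at most $2\operatorname{Tr}S/\ell$ others. Hence $\beta_i\le\epsilon^{-1/2}$ and $p\sum_i\beta_i\le\kappa_\ell$. Using $\mathbf 1\{\ell(J)=\ell\}\le t^2\pi_{\ell-1}(J)$, we get
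$$\sum_{|J|=j,\ \ell(J)=\ell}p^j\prod_{i\in J}\beta_i\le t^2\epsilon^{-1/2}p\,\mathcal N_S(\ell-1)\frac{\kappa_\ell^{\,j-1}}{(j-1)!}.$$
The first term of (3) contributes at most $tp\,\mathcal N_S(s-1)(2np)^{j-1}/(j-1)!$, which is absorbed in the term $\ell=s-1$. This proves (2).

We also need a refinement. Suppose that $s\ge t-L$ and that the expectation in (2) is restricted to $|u_J|^2<t-3L$. Then *the terms $\ell\le L$ can be omitted*. Indeed, for these terms $\langle u,Gu\rangle\le(t-3L)/(t-2L)<1-2/t$.

**Step 3: the matrix without its hubs.** Let $R(\Delta,\Theta)$ be the set of nodes with degree at most $\Delta$ and strength less than $\Theta$, both measured in the full graph. With maxima taken over integers, define the finite quantities
$$Q_\Delta=\max_{-1\le s\le t}\frac{e^{zs}}N\mathbb E\mathcal M_{R(\Delta,\infty)}(s),\qquad q(t)=\max_{-1\le s\le t}\frac{e^{s}}N\mathbb E\mathcal M_{R(\infty,\infty)}(s).$$
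Put $k_0=\lceil t^{0.32}\rceil$ and $\Sigma_\Delta=\sum_{0\le k<\Delta}(Cm/\sqrt\delta)^k/k!$. We claim that, for integers $k_0\le\Delta'<\Delta\le\infty$ and $1\le s\le t$,
$$\frac{e^{zs}}N\mathbb E\mathcal M_{R(\Delta,\Theta)}(s+1)\le Q_{\Delta'}+t^6\left[1+t^{-\Delta'/100}Q_\Delta+q(L)\Sigma_\Delta\right].\tag{4}$$
We also claim that the term $q(L)\Sigma_\Delta$ is absent when $\Theta=t-3L$ and $s\ge t-L$.

We may assume $\max(N,P)>k_0$, since otherwise $R(\Delta,\Theta)=R(\Delta',\Theta)$. Pass from the smaller set to the larger by adding the missing nodes in a fixed order. Let $R_o$ be the current set just before $o$ is added. The addition increases $\int_s^{s+1}\mathcal M(r)dr$ by $\Xi_s(S,u_J)$. Here $J=\partial o\cap R_o$, and $S$ is $U_{R_o}U_{R_o}^T$ for a factor and $U_{R_o}^TU_{R_o}$ for a site.

The set $R_o$ depends on the links of $o$, but only in a simple way. Put $J'=\partial o\setminus J$, and let $\tilde R$ be the set selected by the same rule from $U^{(o)}$, with $o$ left out. Removing a link can only lower a degree or a strength, so $R_o=\tilde R\setminus J'$. Thus $S$ is a function of $U^{(o)}$ and $J'$ alone.

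Condition on $U^{(o)}$, and bound the increment by the sum over all partitions $\partial o=J\sqcup J'$. Each given pair has $\mathbb P(\partial o=J\cup J')\le p^{|J|+|J'|}$. For fixed $J'$, apply (2) to the sum over $J$. Bound $\mathcal N_S$ by the count $\mathcal M_{R(\Delta,\infty)}$ computed for $U^{(o)}$, and bound $\operatorname{Tr}S$ by $\operatorname{Tr}U^{(o)}U^{(o)T}$. Summing over $J'$, the pairs with $|J|+|J'|=k+1$ then give a factor at most
$$(\kappa_\ell+np)^k/k!\le(2\kappa_\ell)^k/k!.$$

The law of $U^{(o)}$ is that of $U$ conditioned on $o$ being isolated, an event of probability at least $1/C$. We may therefore replace $U^{(o)}$ by $U$ at the cost of a constant. After summing over $o$, we obtain
$$\mathbb E\mathcal M_{R(\Delta,\Theta)}(s+1)\le\mathbb E\mathcal M_{R(\Delta',\infty)}(s)+t^4\sum_{\ell=0}^{s-1}e^{-z(s-\ell)}\,\mathbb E\left[\mathcal M_{R(\Delta,\infty)}(\ell-1)\sum_{\Delta'\le k<\Delta}\frac{(2\kappa_\ell)^k}{k!}\right],$$
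where $\kappa_\ell$ is now computed with $\operatorname{Tr}UU^T$.

The terms $\ell\le L$ give $q(L)\Sigma_\Delta$ in (4). The refinement of Step 2 removes them in the stated case.

For $\ell>L$, note that $\mathbb Ee^{\operatorname{Tr}UU^T/2}\le e^{CN}$. Thus $\operatorname{Tr}UU^T\le CN+4\ell$ outside an event of probability $e^{-2\ell}$. When this bound holds, $N\ge k_0/C$ gives $\kappa_\ell\le Ct^{0.3}$, so the sum over $k$ is at most $t^{-\Delta'/100}$. On the exceptional event that sum is at most $e^{Cm/\sqrt\delta}$. The contribution of this event to the expectation, multiplied by $e^{z\ell}/N$, is at most $Ce^{-\ell+Cm/\sqrt\delta}\le1$. This proves (4).

We now use (4) twice. First take $\Theta=\infty$ and $\Delta'=k_0$. Applying (1) conditionally on the graph gives $Q_{k_0}\le e^{o(m)}$. Maximize (4) over $s$, bounding the levels $-1,0,1$ trivially. The coefficient of $Q_\Delta$ on the right tends to zero, so that term can be moved to the left:
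$$Q_\Delta\le e^{o(m)}q(L)\Sigma_\Delta.\tag{5}$$
With $\delta=1$ and $\Delta=\infty$, this gives $q(t)\le e^{Ct^{1/3}}q(t^{2/5})$ for all large $t$, uniformly in $N$. Iterating, we find $q(t)\le e^{Cm}$, and hence $q(L)\le e^{o(m)}$. For general $\delta$, (5) now yields
$$Q_\infty\le e^{Cm/\sqrt\delta},\qquad Q_{\lceil\delta m\rceil}\le e^{o(m)}(C\delta^{-3/2})^{\delta m}.$$

Next take $\Theta=t-3L$, $\Delta=\infty$, $\Delta'=\lceil\delta m\rceil$ and $s=\lfloor t\rfloor-3$. The last term of (4) is absent, and $t^{-\Delta'/100}Q_\infty\le1$. Also $e^{-zs}\le Ce^{-t+\delta m}$. Since $\delta$ is arbitrarily small, the set $R_*$ of nodes that are not hubs satisfies
$$\mathbb E\mathcal M_{R_*}(t-2)\le Ne^{-t+o(m)}.\tag{6}$$

**Step 4: separating the hubs.** Let $\mathcal B$ be the set of nodes within distance $13$ of $o$. Call $o$ *clean* if
$$|\partial o|\le L,\qquad\|U^{(o)}_{\mathcal B}\|^2\le40L,\qquad\|V_{\mathcal B}\|^2\le40L.$$

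Condition on $\partial o$, of size $k\le L$. The expected number of paths of length at most $12$ that start in $\partial o$ and avoid $o$ is at most $Ck$. Given such a path, its endpoint has degree above $L$ with probability at most $(C/L)^{L-2}$. If no degree in $\mathcal B$ exceeds $L$, then $|\mathcal B|\le2L^{13}$, and we apply (1) with $\epsilon=1/2$. This gives
$$\mathbb P(o\text{ is not clean}\mid\partial o)\le e^{-5L}.\tag{7}$$

Given the graph, $D_o$ is independent of cleanliness. The exponential Markov inequality with parameter $1-m^{-2}$ bounds the conditional probability that $o$ is a hub by $e^{-t+3L+m}m^{|\partial o|}$. We have $\mathbb Em^{|\partial o|}\le e^{Cm}$, and degrees above $L$ contribute at most $e^{-5L}$ to this expectation. Hence
$$\mathbb P(o\text{ is a hub})\le e^{-t+4L},\qquad\mathbb P(o\text{ is a hub and is not clean})\le e^{-t}.\tag{8}$$
Let $\mathcal E$ be $\mathcal M_{R_*}(t-2)$ plus the number of hubs that are not clean. By (6) and (8), $\mathbb E\mathcal E\le Ne^{-t+o(m)}$.

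For a clean hub $o$, write its $u$-weights as $\sqrt{D_o}\,\omega$ with $|\omega|=1$. Define $a\in\mathbb R^P$ by $a=e_o$ for a factor and $a=\omega$ for a site. Put
$$\xi_o=Ua,\qquad\hat\xi_o=\xi_o/|\xi_o|,\qquad\Lambda_o=\langle\hat\xi_o,H\hat\xi_o\rangle.$$
For both types of node, $U(1-aa^T)=U^{(o)}(1-aa^T)$. Therefore
$$H=\xi_o\xi_o^T+E_o,\qquad E_o=U^{(o)}(1-aa^T)U^{(o)T}-bVV^T.$$
Let $\mathcal A_o$ be the set of sites within distance $4$ of $o$. Both $\xi_o$ and $H\xi_o$ are supported in $\mathcal A_o$. If $\phi$ is supported in $\mathcal A_o$, then $E_o\phi$ is supported within distance $6$ of $o$, and $|E_o\phi|\le CL|\phi|$.

Choose a maximal family $\mathcal O$ of pairwise non-adjacent clean hubs. Its members are more than $12$ apart, because a node at distance between $2$ and $12$ from a clean node has strength at most $40L$.

Decompose $\phi\in\mathbb R^N$ orthogonally as $\phi_1+\phi_2+\phi_3$. Here $\phi_1$ lies in the span of the $\xi_o$ with $o\in\mathcal O$, the sum $\phi_1+\phi_2$ is supported in $\bigcup_{\mathcal O}\mathcal A_o$, and $\phi_3$ is supported outside that union. Then $\langle\phi_3,H\phi_1\rangle=0$ and $|H\phi_2|\le CL|\phi_2|$. With $h=CL^2/t=Ct^{-1/5}$, it follows that
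$$\langle\phi,H\phi\rangle\le\langle\phi_1,(H+h)\phi_1\rangle+\tfrac t2|\phi_2|^2+\langle\phi_3,(H+h)\phi_3\rangle.$$

The compression of $H$ to the first subspace is diagonal, with entries $\Lambda_o$. On the third subspace we use $H\le UU^T$. Every clean hub is within distance $1$ of $\mathcal O$, so none of its links enters this third compression. The latter therefore has at most $\mathcal E$ eigenvalues above $t-2$. By the min–max principle, for every $s\ge t-1$,
$$\#\{o\in\mathcal O:\Lambda_o>s\}\le\mathcal N_H(s)\le\#\{o\in\mathcal O:\Lambda_o>s-h\}+\mathcal E.\tag{9}$$

**Step 5: the contribution of one hub.** Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on $\partial o$, of size $k\in[1,L]$. The strength $D=D_o$ has density
$$\gamma_k(x)=\frac{x^{k/2-1}e^{-x}}{\Gamma(k/2)}.$$
It is independent of the uniform unit vector $\omega$ and of all other variables. Since $L^2/t\to0$, we have, uniformly for $|r|\le CL$,
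$$\mathbb P_k(D>t-r)=(1+o(1))\,\gamma_k(t)\,e^{r}.\tag{10}$$
The same estimate holds with the added restriction $D\le2t$. Define
$$\begin{aligned}
\chi_+&=|U^{(o)}\omega|^2,&\chi_-&=b|V^Te_o|^2&&\text{for a site},\\
\chi_+&=|U^{(o)T}\omega|^2,&\chi_-&=b|V^T\omega|^2&&\text{for a factor}.
\end{aligned}$$
For a clean hub we have $\chi_+\le40L$, $\chi_-\le CL$, and
$$|\Lambda_o-D-\chi_++\chi_-|\le\zeta:=Ct^{-1/10}\sqrt{\chi_+}.\tag{11}$$
Indeed, for a factor the left side is zero. For a site, $|\xi_o|^2=D+\chi_+$, $(E_o)_{oo}=-\chi_-$ and $|\hat\xi_o-e_o|\le\sqrt{\chi_+/D}$.

Let $\mathcal G$ be the event that $o$ is clean, $\chi_+\le\log t$ and $\max_i\omega_i^2\le t^{-1/10}$. Suppose that $\mathcal G$ holds and $t-\chi_++\chi_-+\zeta<D\le2t$. Then $o$ is a hub with $\Lambda_o>t$. Its neighbours have strength at most $2t^{9/10}+40L$, so they are not hubs and $o\in\mathcal O$. Thus (10) and (11) give
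$$\begin{aligned}
\mathbb P_k(o\in\mathcal O,\ \Lambda_o>t-h)&\le(1+o(1))\gamma_k(t)\,\mathbb E_k[e^{\chi_++\zeta-\chi_-};\ \chi_+\le40L],\\
\mathbb P_k(o\in\mathcal O,\ \Lambda_o>t,\ \mathcal G)&\ge(1-o(1))\gamma_k(t)\,\mathbb E_k[e^{\chi_+-\chi_-};\ \mathcal G].
\end{aligned}\tag{12}$$

To evaluate these expectations, write
$$\chi_+=\sum_j\tau_jg_j^2,\qquad\tau_j=\sum_{i\in\partial o\cap\partial j}\omega_i^2.$$
The index $j$ runs over the $n'$ other nodes of the same type as $o$, and the $g_j$ are independent Gaussians. Given $\omega$, the $\tau_j\in[0,1]$ are independent with mean $p$. Convexity of $\tau\mapsto(1-(1-1/L)\tau)^{-1/2}$ gives
$$\mathbb E_k[e^{\chi_+};\chi_+\le40L]\le e^{40}\,\mathbb E_ke^{(1-1/L)\chi_+}\le e^{40}(1+p\sqrt L)^{n'}\le e^{C\sqrt L}.\tag{13}$$
On this event $\zeta\le C\sqrt L$. The first expectation in (12) is therefore at most $e^{o(m)}$ for all $k\le L$.

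Now fix $\eta>0$ and let $\eta m\le k\le m/\eta$. We have $\mathbb E_k\sum_i\omega_i^4=3/(k+2)$. Hence $\max_i\omega_i^2\le t^{-1/10}$ with probability tending to one, and
$$\mathbb E_k\chi_+=n'p/2,\qquad\operatorname{Var}\chi_+\le n'\left(3p/k+p^2\right)\to0.$$
So $\chi_+$ tends in probability to $d/2$ for a site and to $\alpha d/2$ for a factor.

We need uniform integrability as well. On the event $\mathcal K=\{\max_j\tau_j\le1/4\}$ we have
$$\mathbb E_k[e^{2\chi_+};\mathcal K]\le(1+2p)^{n'}\le C.$$
For its complement, represent $\omega=w/|w|$ with $w$ a Gaussian vector. If $\tau_j>1/4$, there are two possibilities.

- We have $|w|^2<k/4$ and $\partial j$ meets $\partial o$. This has probability at most $kp\,e^{-k/C}$.
- The sum $\Sigma=\sum_{i\in\partial o\cap\partial j}w_i^2$ exceeds $k/16$. Markov's inequality for $e^{\Sigma/2}-1$ bounds this probability by $kp\,e^{kp}/(e^{k/32}-1)$.

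Thus $\sum_j\mathbb P_k(\tau_j>1/4)\le e^{-k/C}$. Repeating (13) with the exceptional index singled out gives
$$\mathbb E_k[e^{\chi_++\zeta};\ \chi_+\le40L,\ \mathcal K^c]\le e^{C\sqrt L-k/C}\to0.$$
Since $\zeta\le o(1)(1+\chi_+)$, the variables $e^{\chi_++\zeta}\mathbf 1\{\chi_+\le40L\}$ are uniformly integrable.

For a site, $\chi_-$ is independent of $(\chi_+,\omega)$, and $\mathbb E_ke^{-\chi_-}=\sigma^k$. By (7), imposing cleanliness in the second line of (12) costs at most $te^{-5L}=o(\sigma^k)$. Both expectations in (12) are therefore asymptotic to $e^{d/2}\sigma^k$.

For a factor, $\chi_-=bg^2+b\chi'$, where $g$ is Gaussian and $\chi'$ has the law of $\chi_+$. Both expectations then tend to $\sigma e^{(1-b)\alpha d/2}=\sigma e^{\alpha dc/(1+c)}$. For both types of node, these estimates are uniform in $k\in[\eta m,m/\eta]$.

It remains to sum over degrees. Define
$$W_{n,r}(t)=\sum_{k=1}^n\binom nkp^k(1-p)^{n-k}r^k\gamma_k(t),$$
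$$T_N(t)=e^{d/2}\,W_{P,\sigma}(t)+\alpha\sigma e^{\alpha dc/(1+c)}\,W_{N,1}(t).\tag{14}$$
By Stirling's formula, the $k$th terms are at most $Ce^{-t}(Cm/k)^{3k/2}$. Degrees outside $[\eta m,m/\eta]$ therefore contribute at most $e^{-t+f(\eta)m+o(m)}$, where $f(\eta)\to0$ as $\eta\to0$. By (13), the same bound holds for their contribution to (12), averaged over the degree. We now take expectations in (9) with $s=t$, and let $\eta\to0$ slowly.

If $t=O(N^3)$, the single term $k=\lceil\eta_0m\rceil$ of $W_{N,1}$, with $\eta_0$ a small constant, gives $T_N(t)\ge e^{-t+c_0m}$ for some $c_0>0$. We have proved our first main result.

**Theorem 1.** *Fix $d,\alpha>0$ and Gaussian weights with correlation $c\in(-1,1]$. Let $N,\lambda\to\infty$ at any relative speed, and put $t=d\lambda/(1+c)$. Then*
$$I_N(\lambda)=(1+o(1))\,T_N(t)+O\big(e^{-t+o(t^{1/3})}\big).$$
*In particular, $I_N(\lambda)\sim T_N(t)$ whenever $\lambda=O(N^3)$.*

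## III. Analysis of the results and comparison with the limiting density

We first replace the binomial weights in (14) by Poisson weights. For $a>0$ put $k_a=(2a^2t)^{1/3}$. Stirling's formula gives
$$\frac{a^k}{k!}\gamma_k(t)=\big(1+O(1/k)\big)\frac{e^{-t}}{2\sqrt2\,\pi t}\left(\frac{ek_a}{k}\right)^{3k/2}.$$
The logarithm of the last factor is concave in $k$. Its maximum is $3k_a/2$, attained at $k=k_a$, where its second derivative is $-3/(2k_a)$. By Laplace's method, the sum over $k$ concentrates on $k/k_a\to1$, and
$$\sum_{k\ge1}\frac{a^k}{k!}\gamma_k(t)\sim\Psi(k_a),\qquad\Psi(k):=\frac1t\sqrt{\frac k{6\pi}}\;e^{-t+3k/2}.$$
Sites correspond to $a=\alpha\sigma d$ and factors to $a=d$. Their optimal degrees and amplitudes are
$$\begin{aligned}
k_{\rm s}&=d\,(\alpha^2\lambda)^{1/3},&A_{\rm s}&=e^{d/2-\alpha d},\\
k_{\rm f}&=d\left(\frac{2\lambda}{1+c}\right)^{1/3},&A_{\rm f}&=\alpha\sigma\,e^{\alpha dc/(1+c)-d}.
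\end{aligned}$$

Let $\nu=\lim np$, for $n=N$ or $n=P$. The ratio of the binomial weight to $e^{-\nu}\nu^k/k!$ is $e^{-k^2/(2n)}+o(1)$, uniformly in $k$. For $k\le n^{0.6}$ this follows by expanding $\prod_{j<k}(1-j/n)$. For larger $k$, the ratio is at most $e^{\nu-k(k-1)/(2n)}=o(1)$. The error term of Theorem 1 is $o(\Psi(k_{\rm f}))$. Hence, at any relative speed of $N$ and $\lambda$,
$$I_N(\lambda)=A_{\rm s}\Psi(k_{\rm s})\left[e^{-k_{\rm s}^2/(2P)}+o(1)\right]+A_{\rm f}\Psi(k_{\rm f})\left[e^{-k_{\rm f}^2/(2N)}+o(1)\right].\tag{15}$$

To obtain $I(\lambda)$, take any sequence of continuity points $\lambda\to\infty$ of $\rho$. Choose $N$ so large that $|I_N(\lambda)-I(\lambda)|\le e^{-t}$ and $\lambda=o(N^{3/2})$. Both brackets in (15) then tend to one. The resulting estimate extends to all $\lambda$ by monotonicity, since a shift of $\lambda$ by $o(1)$ changes it by a factor $1+o(1)$.

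Finally, $k_{\rm s}>k_{\rm f}$ exactly when $\alpha^2(1+c)>2$. Dividing (15) by $I(\lambda)$ gives the central result.

**Theorem 2.** *Fix $d,\alpha>0$ and Gaussian weights with correlation $c\in(-1,1]$. As $\lambda\to\infty$,*
$$I(\lambda)\sim A_{\rm s}\Psi(k_{\rm s})+A_{\rm f}\Psi(k_{\rm f}).$$
*As $N,\lambda\to\infty$ at any relative speed,*
$$\frac{I_N(\lambda)}{I(\lambda)}=w_{\rm s}\exp\left[-\frac{d^2\alpha^{1/3}}2\,\frac{\lambda^{2/3}}N\right]+(1-w_{\rm s})\exp\left[-\frac{d^2}2\left(\frac2{1+c}\right)^{2/3}\frac{\lambda^{2/3}}N\right]+o(1).$$
*Here $w_{\rm s}=1$ if $\alpha^2(1+c)>2$, $w_{\rm s}=0$ if $\alpha^2(1+c)<2$, and $w_{\rm s}=A_{\rm s}/(A_{\rm s}+A_{\rm f})$ in the case of equality. In particular, $I_N(\lambda)\sim I(\lambda)$ if and only if $\lambda=o(N^{3/2})$.*

The threshold has a simple meaning. An eigenvalue $\lambda$ is produced by a node whose degree is of order $\lambda^{1/3}$. The Poisson law of the tree stops approximating the binomial law of the graph when this degree reaches $\sqrt N$. Cycles and dense subgraphs play no part at leading order before then.

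For $c=1$ we obtain the ordinary diluted Wishart ensemble. The two terms of $NI(\lambda)$, viewed as functions of $t$, are then exchanged by $(N,d)\leftrightarrow(P,\alpha d)$. This is as it should be, since $UU^T$ and $U^TU$ have the same nonzero spectrum. For $c<1$, the results apply to the negative tail after replacing $c$ by $-c$, because $Y\to-Y$ changes the sign of $F$.

We turn to the largest eigenvalue. Assume that $t=O(N^3)$ and $\liminf t/\log N>1$. Let $\mathcal Z=\#\{o\in\mathcal O:\Lambda_o>t\}$. Step 5 shows that $\mathbb E\mathcal Z\sim NT_N(t)$. Two non-adjacent nodes draw their strengths from disjoint sets of entries, so (8) gives
$$\mathbb E\,|\mathcal O|(|\mathcal O|-1)\le CN^2e^{-2t+8L}=o(NT_N(t)).$$
By (9),
$$\mathbb E\mathcal Z-\mathbb E\mathcal Z(\mathcal Z-1)\le\mathbb P(\mathcal Z\ge1)\le\mathbb P(\lambda_{\max}(F)>\lambda)\le NI_N(\lambda).$$
All four quantities are therefore asymptotic to $NT_N(t)$.

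Condition on $\lambda_{\max}(F)>\lambda$. By the same estimates, with probability tending to one we have $\mathcal E=0$, and $\mathcal O$ consists of a single node $o$ with $\Lambda_o>t$. Then (9) shows that the largest eigenvalue of $H$ lies in $[\Lambda_o,\Lambda_o+h]$ and the second is at most $t-1$. The top unit eigenvector $\psi$ consequently satisfies $1-\langle\psi,\hat\xi_o\rangle^2\le h$.

If also $\lambda=O(N^{3/2})$, the brackets in (15) stay bounded away from zero. Off the line $\alpha^2(1+c)=2$, the dominant term therefore fixes the type of $o$ and its asymptotic degree. The event $\mathcal G$ holds with conditional probability tending to one, because the two bounds in (12) match. For a site, $|\hat\xi_o-e_o|\to0$. For a factor, $\hat\xi_o=\omega$, and $\max_i\omega_i^2\le t^{-1/10}$. This proves our last result.

**Theorem 3.** *In the setting of Theorem 1, suppose that $\lambda=O(N^3)$ and $\liminf\lambda/\log N>(1+c)/d$. Then*
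$$\mathbb P(\lambda_{\max}(F)>\lambda)\sim NT_N(t).$$
*Within this range, the probability is asymptotic to $NI(\lambda)$ if and only if $\lambda=o(N^{3/2})$.*

*Suppose further that $\lambda=O(N^{3/2})$. Conditionally on $\lambda_{\max}(F)>\lambda$, the following hold in probability.*

- *If $\alpha^2(1+c)>2$, then $\max_i\psi_i^2\to1$.*
- *If $\alpha^2(1+c)<2$, then $\max_i\psi_i^2\to0$, and all but $o(1)$ of the mass of $\psi$ lies on the neighbours of one factor of degree $(1+o(1))k_{\rm f}$.*

For example, at $\lambda=x\frac{1+c}d\log N$ with fixed $x>1$, the probability is $N^{1-x+o(1)}$. The rate function is linear for all $x>1$. It has none of the clique transitions found in [14] for Gaussian-weighted Erdős–Rényi graphs.

## IV. Conclusions

For Gaussian weights and fixed $d$, $\alpha$ and $c\in(-1,1]$, the limiting density of the generalized diluted Wishart ensemble predicts the mean number of eigenvalues above a diverging level $\lambda$, with vanishing relative error, exactly when $\lambda=o(N^{3/2})$. At $\lambda$ of order $N^{3/2}$ it overestimates this number by an explicit constant factor, and beyond that scale by a diverging factor. Formula (14) corrects the error throughout $\lambda=O(N^3)$.

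Our estimates concern the integrated density, and we have not proved their pointwise versions. For $\lambda\gg N^3$, Theorem 1 gives only an upper bound. The proof also relies on the Gaussian weights, so the range of validity for other weight laws remains open.
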